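\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\newcommand{\FvF}{\mathrm{FvF}}
\newcommand{\FvA}{\mathrm{FvA}}
\newcommand{\AvF}{\mathrm{AvF}}
\newcommand{\AvA}{\mathrm{AvA}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Sw}{\mathrm{Sw}}

\title{Choosing a tie-breaking rule in self-interest cumulative subtraction games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a self-interest cumulative subtraction game, two players take turns pocketing $s\in S$ pebbles from a heap. Bhagat, Kulkarni, Larsson and Murali (2025) study players who are committed to ``friendly'' or ``antagonistic'' tie-breaking. If the players choose these commitments, the four equilibrium outcomes form a $2\times2$ game. We ask which games arise. Up to adding a constant to each player's payoffs, every integer $2\times2$ game does. The smallest action is governed by the \emph{spread} $\rho$ of the game, which is its largest joint payoff minus the two players' smallest payoffs. It is necessary that $\min S\ge\rho+1$, every value $\min S\ge\rho+3$ is possible, and neither constant can be improved. The proof shows that every finite two-player perfect information game with integer payoffs, whose joint payoff varies by less than $p$, can be simulated on one heap by a ruleset with $\min S=p$. Moreover, each strict ranking of the four outcomes by the two players occurs, at some heap, for a positive proportion of the rulesets with a suitable number of actions.
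\end{abstract}

\section{Introduction}
A \emph{ruleset} is a finite nonempty set $S$ of positive integers, called \emph{actions}. The game $(S,h)$ starts with a heap of $h$ pebbles. Alice and Bob move in turn, Alice first, and a move transfers $s\in S$ pebbles from the heap to the mover's pocket. Play stops when fewer than $\min S$ pebbles remain; this leftover is the \emph{slack}. A player's payoff is the content of their own pocket. These games were introduced by Larsson, Meir and Zick \cite{LMZ}, as general-sum relatives of the zero-sum games in \cite{CLMW}.

A Pure Subgame Perfect Equilibrium (PSPE) is found by backward induction. Since the slack varies, two moves may be equally good for the mover and yet differ for the opponent. Bhagat, Kulkarni, Larsson and Murali \cite{BKLM} therefore give each player a public tie-breaking rule. Among their own best moves, a \emph{friendly} player picks one that is best for the opponent, and an \emph{antagonistic} player picks one that is worst. This gives four \emph{conventions},
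\[
\tau=\{\FvF,\FvA,\AvF,\AvA\},
\]
where the first letter describes Alice. The \emph{outcome} $o_X(h)=(o^1_X(h),o^2_X(h))$ lists the payoffs of Alice and Bob under $X\in\tau$.

\subsection{The tie-breaking game}
In \cite{BKLM} the convention is given, and a footnote sets aside the possibility of choosing it strategically. Suppose that the players do choose. They simultaneously announce binding tie-breaking rules, and then play $(S,h)$. The four outcomes form a $2\times2$ game, which we call the \emph{tie-breaking game} of $(S,h)$. Table~\ref{tab:games} shows one.

\begin{table}[ht]
\caption{Left: the tie-breaking game for $S=\{4,5,9\}$ and $h=80$, read from \cite[Table~3]{BKLM}. Middle: Matching Pennies. Right: a Prisoner's Dilemma. Alice chooses the row.}\label{tab:games}
\medskip
\centering
\begin{tabular}{c|cc}
 &F&A\\ \hline F&$(42,38)$&$(42,38)$\\ A&$(43,37)$&$(41,36)$
\end{tabular}\qquad
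\begin{tabular}{c|cc}
 &F&A\\ \hline F&$(1,0)$&$(0,1)$\\ A&$(0,1)$&$(1,0)$
\end{tabular}\qquad
\begin{tabular}{c|cc}
 &F&A\\ \hline F&$(2,2)$&$(0,3)$\\ A&$(3,0)$&$(1,1)$
\end{tabular}
\end{table}

The findings of \cite{BKLM} suggest that tie-breaking games are very special. For $|S|=2$, their monotonicity lemmas say that a player's rule never affects that player's own payoff, and that turning antagonistic never helps the opponent. For larger rulesets, their experiments led them to conjecture that $\AvA$ is never better than $\FvF$ for either player.

\begin{question}\label{q:main}
Which $2\times2$ games are tie-breaking games? For instance, must there be a pair of rules from which neither player wants to deviate?
\end{question}

We will see that, up to additive constants, every integer game occurs, and we determine to within $2$ how large the smallest action has to be. Matching Pennies occurs with $\min S=4$, so the players may have to randomize between friendship and antagonism. The Prisoner's Dilemma in Table~\ref{tab:games} occurs with $\min S=7$. So does the same game with F and A exchanged, in which friendliness is strictly dominant although both players prefer mutual antagonism.

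\subsection{Outline}
Section~\ref{sec:result} states the main theorem and the simulation theorem behind it. Section~\ref{sec:trees} treats Question~\ref{q:main} for arbitrary game trees, and Section~\ref{sec:sim} transfers the answer to a heap of pebbles. Section~\ref{sec:disc} finds the exact range of each player's discrepancy between $\AvA$ and $\FvF$, given $\min S$. Section~\ref{sec:robust} shows that every strict ranking occurs for a positive proportion of the rulesets of a suitable size. Open problems and related work follow in Sections~\ref{sec:open} and~\ref{sec:related}.

\section{Tree games, spread and the main result}\label{sec:result}
A \emph{tree game} $\Gamma$ is a finite rooted tree in which each internal node belongs to Alice or Bob, and each leaf carries payoffs $(u,v)\in\mathbb Z^2$. Its \emph{width} is the difference between the largest and the smallest joint payoff $u+v$ at its leaves. Since the slack is less than $\min S$,
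\begin{equation}\label{eq:width}
(S,h)\text{ is a tree game of width at most }\min S-1.
\end{equation}

A friendly Alice ranks payoff pairs lexicographically by $(u,v)$, and an antagonistic Alice by $(u,-v)$. Bob uses $(v,u)$ and $(v,-u)$, respectively. These are total orders, so for each $X\in\tau$ backward induction yields a unique pair $o_X(\Gamma)$. For $\Gamma=(S,h)$ this is the outcome $o_X(h)$ of \cite[Definition~2]{BKLM}.

\begin{defi}[Realization and Spread]
An \emph{integer $2\times2$ game} $M$ consists of pairs $M_X=(a_X,b_X)\in\mathbb Z^2$, for $X\in\tau$. A tree game $\Gamma$ \emph{realizes} $M$ if $o_X(\Gamma)-M_X$ does not depend on $X$. The \emph{spread} of $M$ is
\[
\rho(M)=\max_X\,(a_X+b_X)-\min_X a_X-\min_X b_X .
\]
\end{defi}

Thus the spread is the least $\rho$ such that the four cells of $M$ fit in a translate of the triangle
\[
T_\rho=\{(a,b): a\ge0,\ b\ge0,\ a+b\le\rho\}.
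\]
The games in Table~\ref{tab:games} have spreads $3$, $1$ and $4$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $M$ be an integer $2\times2$ game of spread $\rho$.
\begin{enumerate}
\item[(i)] If $(S,h)$ realizes $M$, then $\min S\ge\rho+1$.
\item[(ii)] For every integer $p\ge\rho+3$ there are a ruleset $S$ with $\min S=p$ and a heap $h<\max S$ such that $(S,\,h+2j\max S)$ realizes $M$ for all $j\ge0$. Moreover, $|S|<4000$ and $\max S\le Cp$, where $C$ is an absolute constant.
\end{enumerate}
Both bounds on $\min S$ are sharp. For every $\rho\ge1$, some game of spread $\rho$ is realized with $\min S=\rho+1$, and some game of spread $\rho$ requires $\min S\ge\rho+3$.
\end{theorem}

The main tool is a converse to \eqref{eq:width}. If the number of actions is unrestricted, the bound on the slack is all that distinguishes the equilibrium payoffs of subtraction games, up to translation, from those of arbitrary trees.

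\begin{theorem}[Simulation]\label{thm:sim}
Let $p$ be a positive integer and let $\Gamma$ be a tree game of width less than $p$. There are a ruleset $S$ with $\min S=p$, a heap $h\ge\max S$, and a pair $\nu\in\mathbb Z^2$ such that
\[
o_X(h)=o_X(\Gamma)+\nu\qquad\text{for all }X\in\tau.
\]
Also, the set of all PSPE payoff pairs of $(S,h)$ is that of $\Gamma$, translated by $\nu$.
\end{theorem}

\section{Width versus spread}\label{sec:trees}
We compare two conventions by letting each player follow a different one.

\begin{lemma}[Crossing]\label{lem:cross}
Let $\Gamma$ be a tree game and let $X,Y\in\tau$. Some leaf is ranked no higher than $o_X(\Gamma)$ in Bob's order under $X$, and no higher than $o_Y(\Gamma)$ in Alice's order under $Y$. Consequently, if $\Gamma$ realizes $M$, then its width is at least $\rho(M)$.
\end{lemma}
\begin{proof}
Walk from the root to a leaf, using the $X$-choice at Alice's nodes and the $Y$-choice at Bob's nodes. The $X$-outcome of the current subgame is unchanged by Alice's steps. It cannot rise in Bob's $X$-order at his steps, since the $X$-outcome at his node is the maximum over its children. The same reasoning applies to the $Y$-outcome and Alice's $Y$-order. At the leaf, both outcomes equal its payoff pair $(u,v)$. This proves the first claim.

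For the second, translate so that the four outcomes are the cells of $M$. Choose $X$ to minimize $b_X$ and $Y$ to minimize $a_Y$. Then $u+v\le\min a+\min b$, while each cell of $M$ is also the payoff pair of a leaf.
\end{proof}

Write $\A(G,G')$ for the tree game in which Alice chooses between $G$ and $G'$, and $\B(G,G')$ when Bob chooses. A payoff pair denotes a leaf.

\begin{lemma}[Eighteen Leaves]\label{lem:tree}
Every integer $2\times2$ game $M$ of spread $\rho$ is realized by a tree game of width at most $\rho+2$. The underlying tree has $18$ leaves and does not depend on $M$.
\end{lemma}
\begin{proof}
Translate $M$ into $T_\rho$. All leaves below have joint payoff in $[-2,\rho]$.

For a set $\mathcal C\subseteq\tau$ and integers $a$ and $b>y$, a \emph{switch} $\Sw_{\mathcal C}(a,b;y)$ is a tree game with outcome $(a,b)$ if $X\in\mathcal C$, and $(a,y)$ otherwise. We use
\[
\Sw_{\mathcal C}(a,b;y)=
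\begin{cases}
\A\big((a,b),(a,y)\big)&\text{for }\mathcal C=\{\FvF,\FvA\},\\[2pt]
\A\big(\B((a,b),(a-1,b)),\,(a,y)\big)&\text{for }\mathcal C=\{\FvF\}.
\end{cases}
\]
In the first tree Alice is indifferent, so her rule decides. In the second, a friendly Bob gives her the same tie, while an antagonistic Bob makes her strictly prefer $(a,y)$.

Suppose that the four outcomes of $G$ lie in $T_\rho$, and let $(a,b)\in T_\rho$. For either choice of $\mathcal C$, put
\[
G'=\A\Big(\ \B\big(G,\ \Sw_{\mathcal C}(-1,\rho+1;-1)\big),\ \ \B\big((-1,-1),\ \Sw_{\mathcal C}(a,b;-2)\big)\Big).
\]
If $X\in\mathcal C$, then Bob chooses $(-1,\rho+1)$ on the left and $(a,b)$ on the right, so Alice chooses $(a,b)$. If $X\notin\mathcal C$, then Bob chooses $G$ on the left and $(-1,-1)$ on the right, so Alice chooses $G$. Each of these preferences is strict in the mover's own payoff. Thus $G'$ overwrites the outcomes on $\mathcal C$ by $(a,b)$, and keeps the others. By exchanging the players and the coordinates, we can also overwrite on $\{\FvF,\AvF\}$.

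Start with the leaf $M_{\AvA}$. Overwrite on $\{\FvF,\FvA\}$ by $M_{\FvA}$, then on $\{\FvF,\AvF\}$ by $M_{\AvF}$, and finally on $\{\FvF\}$ by $M_{\FvF}$. The result realizes $M$ and has $1+5+5+7=18$ leaves.
\end{proof}

\section{Simulation on one heap and a proof of the main result}\label{sec:sim}
The difficulty in simulating a tree is that an action designed for one node is available to both players at every sufficiently large heap. We use very different magnitudes to control the turn at which an action is played. Within a turn, the opponent can expose an action that belongs to the wrong node, and a false accusation is punished as well.

We will often use that, in a PSPE, a player receives in each subgame at least what they can guarantee there. The following guarantee comes from the greedy argument of \cite[Lemma~1]{CLMW}.

\begin{lemma}[Greedy Guarantee]\label{lem:greedy}
The player to move from a heap $x$ can guarantee more than $(x-\min S)/2$ of its pebbles.
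\end{lemma}
\begin{proof}
Always take the largest legal action. No reply exceeds the move before it, and the slack is less than $\min S$.
\end{proof}

For use in Section~\ref{sec:robust}, we allow an endgame. Fix a ruleset $S_0$ and a tree game $\Gamma$ with $u+v\le0$ at every leaf. Let $\Gamma*S_0$ be obtained by replacing each leaf $(u,v)$ with the game $(S_0,-u-v)$, in which Alice starts and $(u,v)$ is added to the payoffs. We will simulate $\Gamma*S_0$.

By inserting nodes with a single child, we may assume the following. All leaves of $\Gamma$ have the same even depth $L\ge4$. Alice owns the nodes of even depth and Bob those of odd depth. Every node of depth $L-3$, $L-2$ or $L-1$ has a single child.

\begin{lemma}[Labels]\label{lem:labels}
The nodes $z$ of $\Gamma$ have integer labels $y_z$, with label $0$ at the root, such that the edge weights $c_{zz'}=y_z-y_{z'}$, for $z'$ a child of $z$, satisfy:
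\begin{enumerate}
\item[(a)] on the path to a leaf $(u,v)$, the weights of Alice's moves sum to $u$, and those of Bob's moves sum to $v$;
\item[(b)] if $z\ne x$ have the same depth $d<L$, and $x'$ is a child of $x$, then $y_z-c_{xx'}$ is not the label of a node of depth $d+1$.
\end{enumerate}
If all payoffs have absolute value at most $U\ge1$, then the labels are $O(U)$, with a constant that depends only on the underlying tree.
\end{lemma}
\begin{proof}
Regard the labels at depths $1,\dots,L-2$ as independent variables. For the path $z_0,\dots,z_L$ to a leaf $(u,v)$, define
\[
y_{z_{L-1}}=y_{z_0}-y_{z_1}+\dots-y_{z_{L-3}}+y_{z_{L-2}}-u,\qquad y_{z_L}=-u-v .
\]
This is unambiguous, since $z_{L-1}$ lies on only one such path, and it gives (a).

Condition (b) requires that the affine functions
\[
y_z-y_x+y_{x'}-y_{w'}
\]
do not vanish, where $w'$ has depth $d+1$. Note that $d\ge1$, because $z\ne x$. Each function has a variable with coefficient $1$:
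\begin{itemize}
\item if $d\le L-3$, or if $d=L-2$ and $w'$ is not the child of $z$, take the label of $z$;
\item if $d=L-1$, or if $d=L-2$ and $w'$ is the child of $z$, take the label of the parent of $z$.
\end{itemize}
The second case uses that $z$ and $x$ have different parents. Hence the product of these functions is a nonzero polynomial. Its degree $D$ depends only on the tree, and it is nonzero at some point with all coordinates in $\{0,\dots,D\}$.
\end{proof}

Let $E_d$ be the set of the numbers $y_z-c_{xx'}$ in (b); we call them \emph{false labels}. By (b), distinct nodes of the same depth $d<L$ have distinct labels. Hence the edges leaving any one node have distinct weights.

Let $R$ be the largest of $\max S_0$ and the absolute values of all labels and false labels. Put
\[
\Lambda=3R+1,\qquad K=10LR,\qquad n=5L+2,
\]
and let
\[
H_t=10^{\,n+2-t}K\quad(1\le t\le n),\qquad H_{n+1}=0,\qquad g_t=H_t-H_{t+1}.
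\]
The starting heap is $h=H_1$. The ruleset $S$ consists of $S_0$ and the actions in Table~\ref{tab:rules}. Note that $\min S=\min S_0$ and $\max S\le h$. If $\Gamma$ has $\ell$ leaves, then $|E_d|\le\ell(\ell-1)$, and so
\begin{equation}\label{eq:size}
|S|\le|S_0|+2+L(\ell^2+7).
\end{equation}

\begin{table}[ht]
\caption{The actions intended for turn $t$. Here $0\le d<L$, the player $P$ owns depth $d$, and $Q$ is the other player.}\label{tab:rules}
\medskip
\centering
\begin{tabular}{|c|c|l|}
\hline
Turn $t$&Player&Actions\\ \hline
$5d+1$&$P$&$g_t+c_{zz'}$, for all edges $zz'$ from depth $d$ to depth $d+1$\\
$5d+2$&$Q$&$g_t$, and the \emph{challenges} $g_t+e-\Lambda$, for $e\in E_d$\\
$5d+3$&$P$&$g_t$, and the \emph{sweep} $H_t+\Lambda+1$\\
$5d+4$&$Q$&$g_t$, and the sweep $H_t+\Lambda$\\
$5d+5$&$P$&$g_t$, and the sweep $H_t+R+1$\\
$n-1,\ n$&Alice, Bob&$g_t$\\ \hline
\end{tabular}
\end{table}

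If the heap before turn $t$ is $H_t+y$, we call $y$ the \emph{offset}. A move at turn $t$ is \emph{regular} if it is intended for that turn and is not a sweep. It then has the form $g_t+c$, and changes the offset from $y$ to $y-c$.

Suppose that all moves before a turn $t\le n$ were regular, and that at most one was a challenge. The numbers $|c|$ used so far sum to at most $2RL+4R+1\le K$. Thus $|y|\le K$, and each player's pocket is within $K$ of the sum of the $g_i$ over their past turns. Since $K\le H_t/100$, the options at turn $t$ are as follows.
\begin{itemize}
\item Actions intended for earlier turns are at least $9H_t-K$, and are illegal.
\item Actions intended for later turns, and those in $S_0$, are at most $H_t/10+K$. We call them \emph{small}.
\item Every regular move is legal if $t<n$. A sweep $H_t+\theta$ is legal if and only if $y\ge\theta$.
\end{itemize}

In \emph{honest play}, the players follow a path in $\Gamma$. At turn $5d+1$, the owner of the current node $z$ selects a child $z'$ and removes $g_t+c_{zz'}$. At every other turn $t\le n$, the mover removes $g_t$. The offset is always the label of the current node. At a leaf this label is $-u-v\in[0,R]$, so $g_n$ is legal and leaves a heap of size $-u-v$. Since $n$ is even, Alice moves next. Only actions of $S_0$ remain legal, and we count all further moves as honest.

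Put $\nu=\big(\sum_{t\text{ odd}}g_t,\ \sum_{t\text{ even}}g_t\big)$. The \emph{net payoffs} are the final pockets minus $\nu$. The coordinates of $\nu$ sum to $h$, so in every play the net payoffs sum to at most $0$. By Lemma~\ref{lem:labels}(a), the honest plays, with their net payoffs, form a copy of $\Gamma*S_0$ with forced moves inserted. In an honest play each net payoff is at least $-K$.

\begin{lemma}[Refutation]\label{lem:refute}
After the first dishonest move of a play, the opponent of the offender can guarantee a net payoff of at least $30K$.
\end{lemma}
\begin{proof}
Consider a turn $t\le n$ preceded only by regular moves, including at most one challenge. The opponent achieves the goal in either of two situations.

First, suppose that the offender plays a small action at turn $t$. At least $0.88H_t$ pebbles remain, and by Lemma~\ref{lem:greedy} the opponent can secure at least $0.43H_t$ of them. The opponent's remaining $g_i$ sum to at most $0.1H_t$. This gives a net payoff of at least $0.33H_t-K\ge32K$.

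Second, suppose that the opponent can play the sweep intended for turn $t$. It exceeds $H_t$, so it exceeds the sum of the opponent's remaining $g_i$ by at least $g_{t+1}\ge100K$. This gives a net payoff of at least $99K$.

We may therefore assume that the offender plays no small action in the lines below. After honest play the offset is at most $R$, so the sweep of the current turn is illegal. Two kinds of first dishonest move remain.\medskip

\noindent Case 1, a wrong edge: At turn $5d+1$, player $P$ uses an edge that does not leave the current node. The offset becomes a false label $e\in E_d$. Player $Q$ replies with the challenge for $e$, which makes the offset exactly $\Lambda$. At turn $5d+3$ the sweep is illegal, so $P$ removes $g_{5d+3}$. Then $Q$ sweeps.\medskip

\noindent Case 2, a false challenge: After an honest move to $z'$, player $Q$ plays the challenge for some $e\in E_d$. The offset becomes $y=\Lambda+y_{z'}-e$. Here $y\ge\Lambda-2R=R+1$, and $y\ne\Lambda$ by Lemma~\ref{lem:labels}(b). If $y>\Lambda$, then $P$ sweeps at once. If $y<\Lambda$, then $P$ removes $g_{5d+3}$. Now $Q$ cannot sweep and removes $g_{5d+4}$, after which $P$ sweeps.
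\end{proof}

\begin{proposition}[Honest Play]\label{prop:honest}
For every $X\in\tau$, we have $o_X(h)=o_X(\Gamma*S_0)+\nu$. The PSPE payoff pairs of $(S,h)$ are those of $\Gamma*S_0$, translated by $\nu$.
\end{proposition}
\begin{proof}
Consider any PSPE, and a node reached by honest play. By Lemma~\ref{lem:refute}, a dishonest move gives the opponent a net payoff of at least $30K$, and hence gives the mover at most $-30K$. By backward induction, an honest move is followed by honest play and gives the mover at least $-K$. So a dishonest move is never optimal and never takes part in a tie.

Thus every PSPE restricts to one of the honest subtree, and each convention makes the same choices in that subtree as in the whole game. Conversely, by the same inequalities, a PSPE of the honest subtree extends to one of $(S,h)$ by choosing any PSPE after each first dishonest move.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
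Translate $\Gamma$ so that its largest joint payoff is $0$, and take $S_0=\{p\}$. Every heap $-u-v$ is smaller than $p$, so $\Gamma*S_0=\Gamma$. Apply Proposition~\ref{prop:honest}.
\end{proof}

One more action makes any tie-breaking game recur at arbitrarily large heaps.

\begin{lemma}[Large Heaps]\label{lem:large}
Let $S$ be any ruleset, let $h\ge\max S$, and put $m=6h$. The outcomes $o'$ of $S\cup\{m\}$ satisfy
\[
o'_X(x+2jm)=o_X(x)+(jm,jm)\qquad(X\in\tau,\ 0\le x\le h,\ j\ge0).
\]
\end{lemma}
\begin{proof}
We use induction on the heap size, for all $X$ at once. The case $j=0$ is clear. For $j\ge1$, Alice has three kinds of move.

If she takes $s\in S$ with $s\le x$, then by induction the result is that of the same move in $(S,x)$, plus $(jm,jm)$.

Suppose that she takes $m$. By induction, the reply $m$ gives Bob at least $jm$. By Lemma~\ref{lem:greedy}, a reply $s\in S$ gives him less than
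\[
\tfrac12\big(x+(2j-1)m+s+\min S\big)\le jm-\tfrac12(m-3h)<jm.
\]
So he replies $m$, and the result is $o_X(x)+(jm,jm)$. In Alice's order, this is at least as good as every move of the first kind.

Finally, suppose that she takes $s\in S$ with $s>x$. Bob can take $m$ on each of his next $j$ turns. Alice's $j$ replies cannot all equal $m$, since $s+2jm$ exceeds the heap. After these replies she holds at most $(j-1)m+2h$, so Bob moves from a heap of at least $4h$. By Lemma~\ref{lem:greedy} he ends with more than $jm+h$. Alice then gets less than $jm$, so this move is strictly worse than taking $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (i) follows from \eqref{eq:width} and Lemma~\ref{lem:cross}.

For (ii), apply Lemma~\ref{lem:tree}, Theorem~\ref{thm:sim} and Lemma~\ref{lem:large}, in this order. Along every path in the tree of Lemma~\ref{lem:tree}, the owners form a subsequence of the nine-letter word $\A\B\A\B\A\B\A\B\A$. We may therefore place all branching at depths at most $8$, and take $L=12$. By \eqref{eq:size}, the final ruleset has at most $3+12(18^2+7)+1=3976$ actions. The tree is fixed and its payoffs are $O(p)$, so $R$, $h$ and the largest action $6h$ are $O(p)$.

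For sharpness, let $\rho\ge1$. The tree $\A((0,0),(0,\rho))$ has width $\rho$ and realizes a game of spread $\rho$. By Theorem~\ref{thm:sim}, this game is realized with $\min S=\rho+1$.

Now let $M_{\FvA}=(\rho,0)$, $M_{\AvA}=(0,\rho)$ and $M_{\FvF}=M_{\AvF}=(0,0)$. This game has spread $\rho$. Suppose that $(S,h)$ realizes it, and translate the payoffs so that these are the four outcomes. Lemma~\ref{lem:cross}, with $X=\FvA$ and $Y=\AvA$, gives a leaf $(u,v)$ such that
\[
\big(v<0,\ \text{ or }\ v=0\text{ and }u\ge\rho\big)\qquad\text{and}\qquad\big(u<0,\ \text{ or }\ u=0\text{ and }v\ge\rho\big).
\]
Since $\rho\ge1$, this forces $u,v\le-1$. Another leaf has joint payoff $\rho$, so the width is at least $\rho+2$. By \eqref{eq:width}, $\min S\ge\rho+3$.
\end{proof}

\section{The range of the discrepancy}\label{sec:disc}
A player's payoffs in two cells of $M$ differ by at most $\rho(M)$. By Theorem~\ref{thm:main}(i), a change of convention therefore alters a payoff by at most $\min S-1$. In particular, these changes are bounded, as predicted in \cite[Conjecture~17]{BKLM}. For the \emph{discrepancy} $\delta^i(h)=o^i_{\AvA}(h)-o^i_{\FvF}(h)$, we can be exact.

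\begin{proposition}\label{prop:disc}
Let $p\ge2$ and $i\in\{1,2\}$. Over all heaps and all rulesets with $\min S=p$, the values of $\delta^i(h)$ are exactly the integers from $-(p-1)$ to $p-2$.
\end{proposition}
\begin{proof}
By \eqref{eq:width} and Theorem~\ref{thm:sim}, it suffices to consider tree games of width at most $p-1$. This class is symmetric in the players, so take $i=1$. We have just seen that $\delta^1\ge-(p-1)$.

Suppose that $o_{\AvA}=(a,b)$ and $\delta^1>0$. Lemma~\ref{lem:cross}, with $X=\AvA$ and $Y=\FvF$, gives a leaf $(u,v)$ with $u\le a-\delta^1$, which an antagonistic Bob ranks no higher than $(a,b)$. As $u<a$, we must have $v\le b-1$. So the width is at least $\delta^1+1$, and $\delta^1\le p-2$.

For $0\le j\le p-1$, the tree $\B((0,0),(j,0))$ has width $j$ and $\delta^1=-j$. For $1\le j\le p-2$, the tree $\B\big((j,1),\A((0,0),(0,2))\big)$ has width $j+1$. Its outcomes are $o_{\FvF}=(0,2)$ and $o_{\AvA}=(j,1)$, so $\delta^1=j$.
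\end{proof}

Thus the inequality $o_{\AvA}\le o_{\FvF}$ of \cite[Conjecture~4]{BKLM} holds for all rulesets with smallest action $p$ if and only if $p\le2$.

\section{Ties that survive perturbation}\label{sec:robust}
The ties used so far come from exact linear relations between the actions. One might hope that almost all rulesets avoid such relations and have well-behaved tie-breaking games. However, a player who collects the same actions in two different orders is indifferent whatever their sizes, and these ties suffice.

\begin{theorem}[Positive Proportion]\label{thm:robust}
Let $M$ be an integer $2\times2$ game in which each player's four payoffs are distinct. There are $k$ and $\gamma>0$ such that, for all large $N$, at least $\gamma\binom Nk$ of the $k$-element subsets of $\{1,\dots,N\}$ have a heap at which each player's four payoffs are in the same order as in $M$.
\end{theorem}
\begin{proof}
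Let $\rho=\rho(M)$. Translate $M$ so that all cells satisfy $a\ge0$, $b\ge-\rho$ and $a+b\le0$. Put $r=\rho+1$, $\sigma=\rho+4$ and $S_0=\{3\sigma,5\sigma,100\sigma\}$.

We use the tie at heap $14$ found in \cite[Table~1]{BKLM}. In units of $\sigma$, the nonterminal heaps that can follow $14$ have these outcomes, and the best move from each is unique:
\[
\begin{array}{c|cccc}
\text{heap}&3,\,4&5,\,6&8,\,9&11\\ \hline
\text{outcome}&(3,0)&(5,0)&(5,3)&(3+3,\,5)
\end{array}
\]
From $14$, a friendly mover obtains $(3+5,\,3+3)$, and an antagonistic mover obtains $(5+3,\,5)$. From $114$, Alice takes $100$, since by Lemma~\ref{lem:greedy} any other move gives her less than $61$. It is then Bob who faces the tie.

Define the leaves
\[
\alpha(x)=(x-8\sigma,\,-x-6\sigma),\qquad\beta(y)=(-y-106\sigma,\,y-8\sigma).
\]
With its endgame attached, $\alpha(x)$ has outcome $(x,-x)$ if Alice is friendly, and $(x,-x-\sigma)$ otherwise. Likewise, $\beta(y)$ has outcome $(-y,y)$ if Bob is friendly, and $(-y-\sigma,y)$ otherwise. The other leaves below have joint payoffs in $[-\rho-3,0]$, so their endgames have no moves.

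Each of the following \emph{tests} has outcome $(-1,1)$ if its condition holds, and the outcome in the last column if it does not.
\[
\begin{array}{l|l|l}
\text{Condition}&\text{Test}&\text{Otherwise}\\ \hline
\text{Alice is friendly}&\alpha(-1)&(-1,-\rho-3)\\
\text{Alice is antagonistic}&\A\big((-2,-r),\ \B((-1,1),\alpha(-3))\big)&(-2,-r)\\
\text{Bob is friendly}&\A\big((-2,-r),\ \beta(1)\big)&(-2,-r)\\
\text{Bob is antagonistic}&\A\big((-1,1),\ \beta(-r)\big)&(r,-r)
\end{array}
\]
Apart from the tie at heap $14\sigma$, every choice in a test is strict in the mover's own payoff.

In the tree $\Gamma$, Alice first names some $Y\in\tau$. Bob then chooses either the leaf $M_Y$, or one of the two tests whose conditions contradict $Y$. Let $X$ be the true convention. If $Y=X$, both tests give Bob less than $-\rho$, so he chooses $M_X$, and Alice gets at least $0$. If $Y\ne X$, Bob chooses a test with outcome $(-1,1)$. Hence Alice names $X$, and $o_X(\Gamma*S_0)=M_X$.

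Let $(S,h)$ be the game constructed from $\Gamma$ and $S_0$ in Section~\ref{sec:sim}. Put $k=|S|$ and $\eta=1/(100h)$. For an integer $J\ge2$, replace each $s\in S$ by any integer $s'\in[Js,\,J(s+\eta)]$, and replace $h$ by $h'=Jh+\lfloor J/2\rfloor$. A sequence of actions with sum at most $h$ has at most $h$ terms, so its new sum is at most $Jh+J/100\le h'$. A sequence with sum at least $h+1$ has new sum greater than $h'$. So the game tree is unchanged. After division by $J$, each payoff has changed by at most $1/100$.

The strategies of Lemma~\ref{lem:refute} therefore still make every first dishonest move strictly inferior. In the honest subtree, strict comparisons between the original integer payoffs remain strict. The tie in each endgame remains exact, because the mover collects $(3\sigma)'+(5\sigma)'$ either way. Thus each test ends at the same leaf as before. Bob's choice between two tests whose conditions both hold may change, but Alice avoids that branch regardless. So under $X$ play still ends at the leaf $M_X$, and each player's four payoffs keep their order.

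There are at least $(\eta J)^k$ distinct perturbed rulesets. For $J=\lfloor N/(1+\max S)\rfloor$ they all lie in $\{1,\dots,N\}$, and the theorem follows.
\end{proof}

\section{Some open problems}\label{sec:open}
Our rulesets are far larger than those sampled in \cite{BKLM}, and the proportion $\gamma$ given by our proof is tiny. We have not tried to optimize either.

\begin{problem}
What is the least $|S|$ for which a tie-breaking game can have no pure Nash equilibrium? How many actions are needed to realize every integer $2\times2$ game?
\end{problem}

By Theorem~\ref{thm:main}, the least value of $\min S$ that realizes $M$ is $\rho+1$, $\rho+2$ or $\rho+3$. By Theorem~\ref{thm:sim}, deciding between these is purely a question about trees.

\begin{problem}
Give an explicit rule that determines this value from the four cells of $M$.
\end{problem}

\begin{problem}
Suppose that the players commit before seeing the heap, which is uniform on a long interval. Which expected tie-breaking games occur?
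\end{problem}

\section{Discussion and related work}\label{sec:related}
The conventions, the discrepancy and the tie used in Section~\ref{sec:robust} are due to Bhagat, Kulkarni, Larsson and Murali \cite{BKLM}. They also found that, with more than two actions, a player can gain or lose by turning antagonistic. Theorem~\ref{thm:main} shows that the eight payoffs can be prescribed simultaneously, up to one additive constant for each player.

The closest predecessor of Theorem~\ref{thm:sim} is the result of Larsson, Meir and Zick \cite{LMZ} that every extensive form game can be written as a cumulative game. In their class, the available actions may depend on the position and the player, and general utility functions are allowed. Theorem~\ref{thm:sim} uses one fixed subtraction set shared by both players, with pockets as payoffs, and it ties the width of the tree exactly to $\min S$. In normal play, Larsson and W\"astlund \cite{LW} simulate cellular automata by subtraction games on several heaps. Letting the opponent punish an unintended move is a familiar device in reductions for counter games; see, for example, \cite{AR}.

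Lemma~\ref{lem:tree} can be read as a result on implementation by backward induction \cite{HS}, with four preference profiles and a limit on how much the joint payoff may vary. The pattern of an announcement followed by a challenge, which we use in Sections~\ref{sec:sim} and~\ref{sec:robust}, is borrowed from the mechanisms of Moore and Repullo \cite{MR}. Lemma~\ref{lem:cross} adapts the classical argument that all equilibria of a constant-sum game have the same value.

Tie-breaking in general trees has been studied by Tran{\ae}s \cite{T}, through threats and promises, and by Megiddo \cite{M}, whose players may respond to earlier friendly or unfriendly choices. The antagonistic order also underlies the secure equilibria of Chatterjee, Henzinger and Jurdzi\'nski \cite{CHJ}. Finally, judging a preference by the material payoff it earns in equilibrium is the indirect evolutionary approach of G\"uth and Yaari \cite{GY}. The tie-breaking game applies that idea to preferences that differ only in case of indifference.

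\end{document}
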